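# The Duality Gap of Random Task Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billionnet, Costa, and Sutter observed that the Lagrangean bound for task allocation is often exact on random instances. We determine when this happens in an asymptotic version of their model. There are $n$ tasks and a fixed number $m\ge3$ of processors, and execution costs are independent and uniform on $[0,1]$. The communication graph is random, with average degree $d$ satisfying $\log n\ll d\ll n$. Its costs are independent, bounded, and scaled so that their mean total per task is $\Lambda$. For $\Lambda<1/2$, the probability of a zero duality gap tends to

$$\sqrt{1-2\Lambda}\,\left(\frac{m-1-(m-2)\Lambda}{m-1-m\Lambda}\right)^{(m-1)/2},$$

and a branch-and-bound algorithm using the exact Lagrangean bound evaluates a number of nodes that is bounded in probability. For $1/2<\Lambda<1$, with high probability the gap is linear in $n$, and every search that uses this bound and branches on single tasks has exponential size. For $\Lambda>1$, the gap is again zero with high probability.

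**Key Words and Phrases:** Average-case analysis, branch-and-bound, Lagrangean relaxation, phase transition, task allocation, uniform metric labeling

## 1. Introduction

In the task allocation problem, tasks are placed on heterogeneous processors so as to minimize the sum of execution and communication costs. Two processors can be handled by a minimum cut [14], but the problem is NP-hard from three on. Billionnet, Costa, and Sutter [3] nevertheless solved large random instances exactly, by branch-and-bound with a Lagrangean relaxation. They reported three facts without proof. The duality gap was often zero. Almost every task retained at most two candidate processors, so that their test for a zero gap was usually an instance of 2-satisfiability. The search trees were very small.

We decide when these facts hold on large random instances. We take a fixed number $m\ge3$ of processors, uniform execution costs, and a random communication graph whose average degree is much larger than $\log n$ and much smaller than $n$. The answer depends on the mean total communication cost $\Lambda$ of a task, measured in units of the range of the execution costs.

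a) If $\Lambda<1/2$, the gap comes only from short cycles of nearly indifferent tasks. Their number is asymptotically Poisson, and the probability of a zero gap has an explicit limit. With high probability the relaxation has a half-integral optimum. The search tree has bounded size in probability, provided that the dual is solved exactly and branching is done on these cycles.

b) If $1/2<\Lambda<1$, then with high probability the gap is linear in $n$, and every rule for branching on single tasks gives an exponential tree.

c) If $\Lambda>1$, then with high probability one processor takes all the tasks and the gap is zero.

Neither threshold depends on $m$ or on the shape of the distribution of the communication costs. The two critical values themselves are not treated.

The bound of [3] equals the value of the linear program later studied by Kleinberg and Tardos [9] for uniform metric labeling, whose worst-case ratio is at most 2. This program is exact on instances that satisfy a stability condition [11], and its solution stays close to the optimum on noisy versions of stable instances [10]. Gamarnik, Goldberg, and Weber [6] obtain near-optimal solutions for pairwise costs that are random and weakly coupled, on graphs of bounded degree. Thresholds for the relaxation of random vertex cover have been studied by statistical mechanics [15]. Branch-and-bound is polynomial on random integer programs with a fixed number of constraints [4]. We know of no earlier determination of the thresholds, or of the probability of a zero gap, for random task allocation.

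Several of our tools are borrowed. Comparing a linear program with an unrolled tree is familiar from decoding [1, 16]. Recursions along self-avoiding paths come from Weitz [17], and their use with random costs from [6]. Half-integral solutions on frustrated cycles belong to roof duality [8]. The Poisson limit resembles the one for cycles in subcritical random graphs [5].

Section 2 defines the model, and Section 3 collects deterministic facts about the dual. Section 4 shows that few tasks are fractional when $\Lambda<1/2$. Section 5 determines the gap in the three regimes, and Section 6 treats the search tree.

## 2. Problem Definition and Modeling

Let $T=\{1,\dots,n\}$ be the set of tasks and $\{1,\dots,m\}$ the set of processors. Task $t$ costs $q_{tp}$ on processor $p$. Two tasks on different processors incur a cost $c_{tt'}=c_{t't}\ge0$, with $c_{tt}=0$. The pairs with positive cost form the communication graph $G$. Writing $[\cdot]$ for an indicator, the problem is

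$$\mathrm{OPT}=\min_{a}\ \sum_t q_{ta_t}+\sum_{t<t'}c_{tt'}[a_t\ne a_{t'}].$$

**The random model.** Fix an integer $m\ge3$, a real $\Lambda>0$, and a random variable $\xi$ with $0<\xi\le B$ and $\mathbb E\xi=1$. Let $d=d(n)$ satisfy

$$d/\log n\to\infty,\qquad d/n\to0.$$

The following choices are all independent:

- each $q_{tp}$ is uniform on $[0,1]$;
- each pair of tasks communicates with probability $d/n$;
- each communicating pair receives a cost distributed as $\Lambda\xi/d$.

Thus $\mathbb Ec_{tt'}=\Lambda/n$ and $c_{tt'}\le\hat c:=B\Lambda/d$. *All probabilistic statements below refer to this model.* We write w.h.p. for "with probability tending to 1." Implicit constants may depend on $m,\Lambda,B$ and on integers declared to be fixed.

Define the margin $\beta_{wp}=q_{wp}-\min_{r\ne p}q_{wr}$. Its distribution function $H$ is 1-Lipschitz, and $H(0)=1/m$. For $A\subseteq T$, let $c(\partial A)$ be the total cost of the edges leaving $A$.

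**LEMMA 2.1.** *There is a sequence $\tau=\tau_n\to0$ such that the following event $\mathcal E$ has probability $1-O(n^{-4})$. For all $t,p$, all real $z$, and all $A\subseteq T$,*

$$\Big|\sum_w c_{tw}[\beta_{wp}<z]-\Lambda H(z)\Big|\le\tau, \tag{2.1}$$

$$\Big|c(\partial A)-\Lambda\frac{|A|(n-|A|)}n\Big|\le\tau\Lambda\frac{|A|(n-|A|)}n. \tag{2.2}$$

PROOF. Put $\epsilon=(\log n/d)^{1/3}$, so that $\epsilon^2d/\log n\to\infty$. Both sums consist of independent terms in $[0,\hat c]$.

By Chernoff's bound, the first sum deviates from its mean by more than $\epsilon$ with probability $\exp(-\Omega(\epsilon^2d))$. Take a union bound over $t,p$ and a grid of values $z\in[-2,2]$ of mesh $\epsilon$. Monotonicity in $z$ then gives (2.1) with error $O(\epsilon)$.

For $|A|\le n/2$, the second sum has relative error above $\epsilon$ with probability $\exp(-\Omega(\epsilon^2d|A|))$. There are at most $n^{|A|}$ sets of each size. □

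In particular, on $\mathcal E$ every task satisfies $|\sum_wc_{tw}-\Lambda|\le\tau$.

## 3. The Lagrangean Dual Problem

Let $\Delta$ be the simplex of probability vectors on the processors, with vertices $e_1,\dots,e_m$. For $u,v\in\Delta$, put

$$\delta(u,v)=1-\sum_p\min(u_p,v_p)=\tfrac12\|u-v\|_1 .$$

This is the least probability that two random processors with laws $u$ and $v$ differ. For $x\in\Delta^T$, put

$$R(x)=\sum_tq_t\cdot x_t+\sum_{t<t'}c_{tt'}\,\delta(x_t,x_{t'}).$$

Let $l_{tp}=q_{tp}+\sum_{t'>t}c_{tt'}$. Program (3.2) of [3] expresses the Lagrangean bound as

$$\mathrm{LD}=\max_\phi\sum_t\min_p\Big(l_{tp}-\sum_{t'}\phi^p_{tt'}\Big),$$

where $\phi\ge0$ and $\phi^p_{tt'}+\phi^p_{t't}=c_{tt'}$. The minimax theorem gives $\mathrm{LD}=\min_xR(x)$.

The function $R$ is linear on each cell of the subdivision of $\Delta^T$ by the hyperplanes $x_{tp}=x_{t'p}$. Since $q$ has a density, $R$ almost surely has a unique minimizer $x^*$, which is a vertex of this subdivision. Uniqueness also holds almost surely for each of the countably many problems obtained by fixing some $x_t$ at rational vectors or by forbidding some processors. We assume it throughout.

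A task is *split* if $x_t$ is not a vertex of $\Delta$. Let $F$ be the set of tasks that are split in $x^*$. The duality gap $\mathrm{OPT}-\mathrm{LD}$ is zero if and only if $F=\emptyset$.

*Example.* Take three processors and three tasks, with communication cost 1 on each pair. Task $i$ is free on processors $i$ and $i+1$ (modulo 3) and very expensive on the third. Then $\mathrm{OPT}=2$. Dividing each task equally between its free processors gives $R=3/2$.

We need two simple observations.

*Finitely many patterns.* Suppose that all tasks outside a set $W$ are fixed at vertices of $\Delta$, and that $|W|\le K$. The minimizer over $\Delta^W$ is a vertex of the subdivision of $\Delta^W$. Its components therefore lie in a finite set $\mathcal V_K\subset\Delta$ of rational vectors that depends only on $K$ and $m$.

*Near ties.* Suppose that $x_t$ minimizes $R$ when the other components are fixed, and that no task outside $W$ is split. Put $u_p=q_{tp}+\sum_{w\notin W}c_{tw}(1-x_{wp})$. Moving a small mass between two processors shows that

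$$x_{tp}>0\ \Longrightarrow\ u_p\le\min_ru_r+\sum_{w\in W}c_{tw}. \tag{3.1}$$

For any fixed vector $f$, the two smallest entries of $q_t+f$ are within $\epsilon$ of each other with probability $O(\epsilon)$. For the three smallest, the probability is $O(\epsilon^2)$.

Write $\operatorname{clip}_c(z)=\min(c,\max(0,z))$.

**LEMMA 3.1.** *For $u\in\mathbb R^m$, $c\ge0$, and $y\in\Delta$,*

$$\min_{x\in\Delta}\{u\cdot x+c\,\delta(x,y)\}=\min_ru_r+\sum_py_p\operatorname{clip}_c\Big(u_p-\min_{r\ne p}u_r\Big).$$

*The minimum is attained at $\sum_py_pe_{r(p)}$, where $r(p)$ minimizes $u_r+c[r\ne p]$.*

PROOF. Minimize over all joint laws of a pair $(r,p)$ in which $p$ has law $y$. The best choice is $r=r(p)$, and its cost is $\min(u_p,\ c+\min_{r\ne p}u_r)$. □

By eliminating leaves one at a time, we get three consequences:

- A tree attached to a task $t$ by one edge of cost $c$ contributes a constant plus a linear function of $x_t$ with coefficients in $[0,c]$.
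- If $x_t$ is integral or half-integral, the tree has an optimal solution of the same kind.
- On a forest, the relaxation has an integral optimum.

For $S\subseteq T$, an *$S$-solution* is any minimizer of $R$ subject to $x_S=y$, for any $y\in\Delta^S$. The set of $S$-solutions does not depend on the *internal data* of $S$, by which we mean the vectors $q_t$ for $t\in S$ and the edges inside $S$ with their costs.

A task $t\notin S$ is *settled* if there is a processor $a$ such that $x_t=e_a$ in every $S$-solution. Let $D(S)$ be the set of tasks outside $S$ that are not settled. Thus $D(\emptyset)=F$.

Fix $t_0\notin S$ and an integer $L$, and define a rooted tree $\mathcal T$ as follows. Its *inner nodes* are the simple paths $u=(t_0,\dots,t_j)$ of $G$ that avoid $S$ and have $j\le L$. The node $u$ lies over the task $t_j$. For each neighbor $w\ne t_{j-1}$ of $t_j$, it has one child over $w$. This child is the inner node $uw$ if there is such a node, and a *boundary leaf* otherwise. Inner nodes and edges inherit their costs from $G$.

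**LEMMA 3.2.** *Suppose that an $S$-solution has $x_{t_0a}>0$. Then the boundary leaves can be assigned to processors so that some optimal assignment of the inner nodes puts the root on $a$.*

PROOF. For each edge $e=\{t,w\}$ of $G$, choose a joint law $\nu_e$ with marginals $x_t,x_w$ that attains $\delta(x_t,x_w)$. Start with $a$ at the root and work outward. This gives an assignment $\sigma$ of $\mathcal T$ that uses only pairs of positive $\nu_e$-probability.

Let $\sigma'$ agree with $\sigma$ on the boundary leaves. For each inner node $u$ over $t$, add $\epsilon(e_{\sigma'_u}-e_{\sigma_u})$ to $x_t$. For each tree edge over $e$, move mass $\epsilon$ in $\nu_e$ from its $\sigma$-pair to its $\sigma'$-pair.

All entries remain nonnegative for small $\epsilon>0$. The marginals remain consistent, because an inner node over $t$ meets exactly one tree edge over each edge at $t$. The vector $x_S$ is unchanged. The total cost changes by $\epsilon$ times the difference between the tree costs of $\sigma'$ and $\sigma$. Since $x$ is an $S$-solution, this difference is nonnegative. □

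## 4. The Split Tasks

In this section, $\Lambda<1/2$ and $S$ is a given set of fixed size $s\ge0$.

**PROPOSITION 4.1.** *We have $\mathbb E|D(S)|=O(1)$. There is also a sequence $\eta_n\to0$ such that, on $\mathcal E$, every $S$-solution and every $w\notin S$ satisfy*

$$x_{wp}>0\ \Longrightarrow\ \beta_{wp}\le\eta_n.$$

PROOF. Choose $\eta>0$ with $\kappa:=\Lambda(2+2m\eta)<1$, and take $L=O(\log n)$ with $\kappa^L\le1/n$.

We run dynamic programming on $\mathcal T$ with intervals that cover all assignments of the boundary leaves. It is convenient to define these intervals for every sequence $u=(t_0,\dots,t_j)$ of distinct tasks outside $S$, whether or not it is a path. For $j=L$, let

$$f_u^-(p)=0,\qquad f_u^+(p)=\sum_{w\ne t_{j-1}}c_{t_jw}.$$

For $j<L$, let

$$f_u^-(p)=\sum_{w\notin S\cup u}\operatorname{clip}_{c_{t_jw}}\big(M_{uw}^-(p)\big),$$

$$f_u^+(p)=\sum_{w\notin S\cup u}\operatorname{clip}_{c_{t_jw}}\big(M_{uw}^+(p)\big)+\sum_{w\in S\cup u,\ w\ne t_{j-1}}c_{t_jw},$$

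where, at every depth,

$$M_u^\pm(p)=q_{t_jp}+f_u^\pm(p)-\min_{r\ne p}\big(q_{t_jr}+f_u^\mp(r)\big).$$

Consider the optimal cost of the subtree at an inner node $u$ when $u$ is on $p$, minus its optimal cost when $u$ is not on $p$. By Lemma 3.1 and induction, this difference lies in $[M_u^-(p),M_u^+(p)]$ for every assignment of the boundary leaves.

Two independence properties follow from the definitions. The quantities $f_u^\pm$ do not depend on $q_t$ for $t\in u$. The quantities $M_{uw}^\pm$ do not depend on $c_{t_jw}$.

*Step 1: a coarse bound.* Work on $\mathcal E$. Let $b_k$ be the maximum of $|f_u^\pm(p)-\Lambda(1-1/m)|$ over all $p$ and all $u$ of depth $j=L-k$. Then $b_0\le\Lambda+\tau$.

For $k\ge1$, both $M_{uw}^\pm(p)$ are within $2b_{k-1}$ of $\beta_{wp}$. Their clipped values therefore lie between

$$c_{t_jw}[\beta_{wp}\ge2b_{k-1}+\hat c]\quad\text{and}\quad c_{t_jw}[\beta_{wp}\ge-2b_{k-1}].$$

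Sum over $w$, and use (2.1) and the Lipschitz property of $H$. This gives

$$b_k\le2\Lambda b_{k-1}+O\big(\tau+(s+L)\hat c\big).$$

The last term tends to zero because $d/\log n\to\infty$. Hence, for large $n$, we have $b_k\le\eta$ whenever $k$ is at least a constant $k_0$. Moreover, $2b_L\le\eta_n$ for a deterministic sequence $\eta_n\to0$.

By Lemma 3.2, $x_{t_0p}>0$ implies $M^-_{(t_0)}(p)\le0$. Hence $\beta_{t_0p}\le2b_L$, which proves the second assertion.

*Step 2: expected widths.* Put $\omega_u(p)=f_u^+(p)-f_u^-(p)$. By symmetry, $y_j=\mathbb E\omega_u(p)$ depends only on the depth $j$. Also $y_j\le\Lambda$.

Let $v=uw$ and $c=c_{t_jw}$. Changing $q_{wp}$ only translates the interval $[M_v^-(p),M_v^+(p)]$. So, conditionally on everything else, this interval contains a given point with probability at most its length. Integrate over the points of $[0,c]$ and use the independence of $c$:

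$$\mathbb E\big[\operatorname{clip}_cM_v^+(p)-\operatorname{clip}_cM_v^-(p)\big]\le\frac\Lambda n\,\mathbb E\big[M_v^+(p)-M_v^-(p)\big]. \tag{4.1}$$

Let $p^*$ minimize $q_{wr}+f_v^-(r)$ over $r\ne p$. Then

$$M_v^+(p)-M_v^-(p)\le\omega_v(p)+\omega_v(p^*).$$

Suppose that $j<L-k_0$. On $\mathcal E$, Step 1 shows that $p^*=r$ implies

$$q_{wr}\le\min_{r'\notin\{p,r\}}q_{wr'}+2\eta.$$

This last event has probability at most $1/(m-1)+2\eta$. It depends only on $q_w$, and so is independent of $\omega_v(r)$. Since $\omega_v(r)=O(n)$ always, summing over $r$ gives

$$\mathbb E\,\omega_v(p^*)\le(1+2m\eta)y_{j+1}+O(n^{-3}).$$

Now sum (4.1) over $w$ and add the boundary terms:

$$y_j\le\kappa y_{j+1}+\frac{(s+j)\Lambda}n+O(n^{-3}).$$

Iterating from $j=L-k_0$ gives $y_0=O(1/n)$.

Finally, an unsettled task $t_0$ uses at least two processors among all the $S$-solutions. If $a$ is one of them, Lemma 3.2 gives $M^-_{(t_0)}(a)\le0\le M^+_{(t_0)}(a)$. For a given $a$, this has probability at most the expected length of the interval, which is at most $my_0$. Thus $\mathbb P(t_0\in D(S))\le m^2y_0=O(1/n)$. □

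We next describe the shape of $D=D(S)$. A graph is *unicyclic* if it is connected and has exactly one cycle. Consider the following condition.

**(G1)** Every component of $G[D]$ is either a tree joined to $S$ by exactly one edge, or a unicyclic graph with no edge to $S$.

Under (G1), fix the settled tasks at their processors and minimize over each component of $D$. The unicyclic components do not interact with $S$, and all their tasks are split. By Lemma 3.1, each tree contributes a linear function. Hence

$$\min_{x_S=y}R(x)=\text{constant}+\sum_{t\in S}(q_t+f_t)\cdot y_t+\sum_{\{t,t'\}\subseteq S}c_{tt'}\delta(y_t,y_{t'}). \tag{4.2}$$

Here $f_t(p)$ is a sum over the neighbors $w\notin S$ of $t$. A neighbor settled on $a$ contributes $c_{tw}[a\ne p]$, and an unsettled neighbor contributes a number in $[0,c_{tw}]$. The second condition is:

**(G2)** $|f_t(p)-f_t(r)|\le\zeta_n$ for all $t\in S$ and all $p,r$.

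Let $\mathcal G_S$ be the event that (G1) and (G2) hold, and let $Y_S$ be the number of unicyclic components of $G[D]$. *The event $\mathcal G_S$, the number $Y_S$, and the vectors $f_t$ do not depend on the internal data of $S$.*

**PROPOSITION 4.2.** *For a suitable sequence $\zeta_n\to0$, we have $\mathbb P(\mathcal G_S)\to1$.*

PROOF. Fix $K$. By Proposition 4.1, $\mathbb P(|D|>K)=O(1/K)$. We first show that, for each $W\subseteq T\setminus S$ with $|W|\le K$,

$$\mathbb P(D=W\mid c)=O(d^{-|W|}). \tag{4.3}$$

Fix an integral vector $y^0\in\Delta^S$. For each $v\in\mathcal V_K^W$, let $z^v$ minimize $R$ subject to $x_S=y^0$ and $x_W=v$. It does not depend on the vectors $q_t$ with $t\in W$.

If $D=W$, then the $S$-solution for $y^0$ equals $z^v$ for one of these boundedly many $v$. Every $S$-solution then agrees with $z^v$ outside $S\cup W$. Each $t\in W$ uses at least two processors. So, by (3.1), the two smallest of the numbers

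$$q_{tp}+\sum_{w\notin S\cup W}c_{tw}(1-z^v_{wp})$$

are within $(K+s)\hat c$ of each other. Given $c$ and the execution costs outside $W$, these events are independent over $t\in W$. Each has probability $O(1/d)$, which proves (4.3).

A tree component of $G[D]$ must have an edge to $S$. Otherwise its tasks would solve the same problem on a tree in every $S$-solution, and would be settled. Thus $G[D\cup S]$ has at least $|D|$ edges that meet $D$, with equality exactly when (G1) holds. By (4.3), the probability that $|D|\le K$ and (G1) fails is at most

$$\sum_{k\le K}n^k\cdot O\big((d/n)^{k+1}\big)\cdot O(d^{-k})=O(d/n).$$

Letting $n$ and then $K$ tend to infinity shows that (G1) holds w.h.p.

For (G2), work on $\mathcal E$. By Proposition 4.1, a task $w\notin S$ with $|\beta_{wr}|>\eta_n$ for all $r$ is settled on its cheapest processor. By (2.1), the edges from $t$ to all remaining tasks have total cost $o(1)$. Applying (2.1) once more, with $z=0$, gives $f_t(p)=\Lambda(1-1/m)+o(1)$ uniformly. □

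## 5. Duality Gap

Formula (4.2) reduces the study of a cycle to a problem on that cycle alone. Define

$$w_k=2^k+(m-1)\Big(\frac{m-2}{m-1}\Big)^k-(m-1)\Big(\frac m{m-1}\Big)^k .$$

Note that $w_1=w_2=0$.

**LEMMA 5.1.** *Fix $k\ge3$ and $C\ge2$. Consider a cycle of $k$ tasks whose edge costs $c_1,\dots,c_k$ are independent and distributed as $\Lambda\xi/d$. Give task $i$ the execution costs $u_i=q_i+f_i$, where the $f_i$ are fixed vectors satisfying (G2). Uniformly in the $f_i$, the relaxation splits all $k$ tasks with probability*

$$(w_k+o(1))(\Lambda/d)^k.$$

*Except on a part of this event of probability $O(d^{-k-1})$, each task is divided equally between the two smallest entries of $u_i$, and its other entries exceed the smallest by more than $C\hat c$.*

PROOF. By (3.1), a task uses only processors within $2\hat c$ of its cheapest one. Consider the event that every task has its two smallest entries within $O(\hat c)$ of each other, and that some task also has a third entry within $C\hat c$ of the smallest. It has probability $O(d^{-k-1})$, and we discard it. We may then restrict task $i$ to its two cheapest processors, named so that $a_i<b_i$.

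Write

$$x_{ia_i}=\tfrac12+\sigma_i,\qquad x_{ib_i}=\tfrac12-\sigma_i,\qquad \theta_i=(e_{a_i}-e_{b_i})\cdot(e_{a_{i+1}}-e_{b_{i+1}}),$$

with indices modulo $k$. The number of processors common to the two pairs is $|\theta_i|$. In $\delta(x_i,x_{i+1})$, each common processor contributes $\frac12|\sigma_i-\operatorname{sgn}(\theta_i)\sigma_{i+1}|$, and the other processors contribute affine terms. Up to a constant, the objective on $[-\frac12,\frac12]^k$ is therefore

$$h\cdot\sigma+\sum_i\frac{c_i}2\,\big|\,|\theta_i|\sigma_i-\theta_i\sigma_{i+1}\big|.$$

Here $h_i=u_{ia_i}-u_{ib_i}+O(\hat c)$, and the last term depends only on the pairs and the edge costs.

This function is positively homogeneous. So a unique minimizer in the open cube must be $\sigma=0$. The origin is a minimizer exactly when $-h$ belongs to the parallelepiped

$$\sum_i\Big[-\frac{c_i}2,\frac{c_i}2\Big]\big(|\theta_i|\mathbf e_i-\theta_i\mathbf e_{i+1}\big),$$

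where the $\mathbf e_i$ are the unit vectors of $\mathbb R^k$. Expanding the cyclic determinant shows that its volume is

$$\Big(\prod_ic_i\Big)\Big(\prod_i|\theta_i|-\prod_i\theta_i\Big).$$

Restrict to the event that $a,b$ are the two cheapest processors of task $i$. The density of $u_{ia}-u_{ib}$ at any point of size $O(\hat c)$ is then

$$\int_0^1(1-z)^{m-2}\,dz+o(1)=\frac1{m-1}+o(1).$$

It remains to sum over the pairs. The numbers $\theta_i$ are entries of the Gram matrix of the vectors $e_a-e_b$ with $a<b$. The numbers $|\theta_i|$ are entries of the Gram matrix of the vectors $e_a+e_b$. With $J$ the all-ones matrix of order $m$, it follows that

$$\sum\prod_i\theta_i=\operatorname{tr}(mI-J)^k=(m-1)m^k,$$

$$\sum\prod_i|\theta_i|=\operatorname{tr}((m-2)I+J)^k=(2m-2)^k+(m-1)(m-2)^k.$$

Their difference is $(m-1)^kw_k$. Finally, $\mathbb E\prod_ic_i=(\Lambda/d)^k$. □

For $\Lambda<1/2$, put $\lambda_k=w_k\Lambda^k/(2k)$ and $\lambda=\sum_{k\ge3}\lambda_k$. Summing three logarithmic series gives

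$$e^{-\lambda}=Z_m(\Lambda):=\sqrt{1-2\Lambda}\,\left(\frac{m-1-(m-2)\Lambda}{m-1-m\Lambda}\right)^{(m-1)/2}.$$

**THEOREM 5.2.** *In the model of Section 2, let $\Lambda<1/2$. Then*

$$\mathbb P(\mathrm{LD}=\mathrm{OPT})\to Z_m(\Lambda).$$

*The expected number of split tasks is $O(1)$. The number $X$ of components of $G[F]$ converges in distribution to a Poisson variable of mean $\lambda$. W.h.p., each of these components is unicyclic, $x^*$ is half-integral, and $\mathrm{OPT}-\mathrm{LD}\le X\hat c$.*

PROOF. Propositions 4.1 and 4.2, with $S=\emptyset$, show that $\mathbb E|F|=O(1)$ and that the components are unicyclic w.h.p. Put $z_n=\mathbb P(F=\emptyset)$. We express the probability of each configuration of cycles as a multiple of $z_n$, and then use the fact that these probabilities add up to 1.

Fix $K$. Let $\Gamma$ be a possibly empty family of disjoint cycles in the complete graph on $T$. Suppose it has $j_k$ cycles of length $k$, and a vertex set $S$ of size $s\le K$. Let $E_\Gamma$ be the event that the edges of $G[S]$ are exactly those of $\Gamma$, and that the cycles of $G[F]$ are exactly those of $\Gamma$. These events are pairwise disjoint. One of them occurs with probability at least $1-O(1/K)-o(1)$, jointly with $|F|\le K$.

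*Step 1.* We claim that

$$\mathbb P(E_\Gamma\cap\mathcal G_S)=n^{-s}\Big(z_n\prod_k(w_k\Lambda^k)^{j_k}+o(1)\Big). \tag{5.1}$$

On $\mathcal G_S$, the cycles of $G[F]$ are those inside $S$, together with one in each of the $Y_S$ unicyclic components. So $E_\Gamma$ occurs exactly when $Y_S=0$, $G[S]=\Gamma$, and the minimizer of (4.2) splits all of $S$.

Condition on everything except the internal data of $S$. The event $G[S]=\Gamma$ has probability $(1+o(1))(d/n)^s$. Given this event, Lemma 5.1 applies independently to each cycle.

It remains to evaluate $\mathbb P(\mathcal G_S,\ Y_S=0)$. Unconditionally, w.h.p. $G[S]$ has no edge and both $\mathcal G_S$ and $\mathcal G_\emptyset$ hold. In that case, $Y_S=0$ if and only if $F=\emptyset$. Hence $\mathbb P(\mathcal G_S,\ Y_S=0)=z_n+o(1)$, and (5.1) follows.

*Step 2.* We claim that

$$\mathbb P\big(E_\Gamma\cap\mathcal G_S^{\,c}\cap\{|F|\le K\}\big)=o(n^{-s}). \tag{5.2}$$

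On this event, $x_S^*=y$ for some $y\in\mathcal V_K^S$. For each such $y$, the corresponding $S$-solution $x^y$ does not depend on the internal data of $S$.

Suppose that $x^*=x^y$, that $S\subseteq F$, and that $|F|\le K$. By (3.1), each $t\in S$ then has a near tie of width $K\hat c$ in $q_t+g_t^y$. Here $g_t^y$ is the contribution of the tasks outside $S$ that are integral in $x^y$, so it does not depend on the internal data either.

Given everything except the internal data, these near ties and the edges of $\Gamma$ all occur with probability $O(d^{-s}(d/n)^s)=O(n^{-s})$. Multiplying by $\mathbb P(\mathcal G_S^{\,c})=o(1)$ proves (5.2).

*Step 3.* The number of families with given $(j_k)$ is

$$(1+o(1))\,n^s\Big/\prod_k\big((2k)^{j_k}j_k!\big).$$

Summing (5.1) and (5.2) gives

$$1-O(1/K)-o(1)\le z_n\sum_{\sum kj_k\le K}\ \prod_k\frac{\lambda_k^{j_k}}{j_k!}\le1+o(1).$$

The sum increases to $e^\lambda$ as $K\to\infty$. Hence $z_n\to e^{-\lambda}$. By (5.1), the numbers of cycles of the various lengths converge to independent Poisson variables of means $\lambda_k$. This gives the limit law of $X$.

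The same summation applies to the exceptional events in Lemma 5.1, with $C=K+2$. It shows that the following holds with probability $1-o(1)-\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$.

**(P)** The vertex set $S$ of the cycles of $G[F]$ has at most $K$ elements and induces exactly these $X$ disjoint cycles. The event $\mathcal G_S$ holds, and $Y_S=0$. Each $t\in S$ is divided equally between the two smallest entries of $q_t+f_t$, and the other entries exceed the smallest by more than $(K+2)\hat c$.

Under (P), Lemma 3.1 shows that the attached trees are half-integral too. To bound the gap, delete one edge from each cycle in (4.2). The resulting problem has an integral optimum of value at most $\mathrm{LD}$, and this optimum extends integrally to all tasks. Restoring the deleted edges costs at most $X\hat c$. □

*Example (continued).* For $m=k=3$, the only sequences of pairs that give a nonzero volume are the six orderings of $\{1,2\},\{2,3\},\{3,1\}$. Thus $w_3=3/2$, and the limiting mean number of split triangles is $\Lambda^3/4$.

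Theorem 5.2 also accounts for the quadratic test of [3]. The candidate set $N_t$ used there contains only processors whose dual constraint has zero slack. By strict complementarity [7], some dual optimum has positive slack wherever $x^*_{tp}=0$. For that optimum, w.h.p. $|N_t|\le2$ for every task, so the test can be carried out in linear time by [2].

We now turn to larger values of $\Lambda$. We use the identity

$$\sum_{t<t'}c_{tt'}\delta(x_t,x_{t'})=\frac12\sum_p\int_0^1c\big(\partial\{t:x_{tp}>z\}\big)\,dz. \tag{5.3}$$

**THEOREM 5.3.** *In the model of Section 2, let $1/2<\Lambda<1$. There is a constant $\gamma=\gamma(m,\Lambda)>0$ such that $\mathrm{OPT}-\mathrm{LD}\ge\gamma n$ w.h.p.*

PROOF. By (2.2) and (5.3), replacing every $c_{tt'}$ by $\Lambda/n$ changes $R$ by $o(n)$, uniformly in $x$. We make this replacement.

Let $q,q'$ be independent and uniform on $[0,1]^m$. For a measurable rule $x:[0,1]^m\to\Delta$, put

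$$\bar R(x)=\mathbb E[q\cdot x(q)]+\frac\Lambda2\,\mathbb E\,\delta(x(q),x(q')).$$

Applying the rule to each task and using the law of large numbers gives $\mathrm{LD}/n\le\bar R(x)+o(1)$ w.h.p.

For a lower bound on $\mathrm{OPT}$, define

$$\Phi(g)=\mathbb E\min_p(q_p-g_p)+\frac{\|g\|_2^2}{2\Lambda}+\frac\Lambda2,\qquad\Phi^*=\min_{g\in\mathbb R^m}\Phi(g).$$

An assignment with processor frequencies $\pi$ has communication cost $n\Lambda(1-\|\pi\|_2^2)/2$. With $g=\Lambda\pi$, its total cost per task is therefore at least

$$\frac1n\sum_t\min_p(q_{tp}-g_p)+\frac{\|g\|_2^2}{2\Lambda}+\frac\Lambda2.$$

This converges in probability to $\Phi(g)$, uniformly on the compact set $\Lambda\Delta$. Hence $\mathrm{OPT}/n\ge\Phi^*-o(1)$ w.h.p. It suffices to find a rule with $\bar R(x)<\Phi^*$.

Let $g$ minimize $\Phi$. Let $Q_p(g)$ be the region in which $p$ minimizes $q_p-g_p$, and let $x^g$ be the rule that selects this processor. Differentiating $\Phi$ gives $g_p=\Lambda\,\mathbb P(Q_p(g))$. It follows that $\bar R(x^g)=\Phi^*$ and $0\le g_p\le\Lambda<1$.

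*Case 1: all entries of $g$ are equal.* Then $x^g$ selects the cheapest processor. Modify it by dividing a task equally between its two cheapest processors whenever their costs differ by at most $\epsilon$. This happens with probability $\alpha=1-(1-\epsilon)^m$.

The difference of the two costs has density at most $m$, so the mean execution cost rises by at most $m\epsilon^2/4$. For each $p$, the new rule satisfies

$$\mathbb P(x_p=1)=\frac{1-\alpha}m,\qquad\mathbb P\big(x_p\ge\tfrac12\big)=\frac{1+\alpha}m.$$

Thus $\sum_p\mathbb E\min(x_p(q),x_p(q'))=(1+\alpha^2)/m$. The communication term falls by

$$\frac{\Lambda\alpha^2}{2m}=\frac{\Lambda m\epsilon^2}2+O(\epsilon^3).$$

Since $\Lambda>1/2$, this is a net gain for small $\epsilon$.

*Case 2: the entries of $g$ are not all equal.* Number the processors so that $g_1$ is a largest entry and $g_2<g_1$. Let $g'$ be obtained by exchanging these two entries. By symmetry, $\bar R(x^{g'})=\Phi^*$, and the regions $Q=Q_3(g)$ and $Q'=Q_3(g')$ have equal measure.

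These regions differ on a set of positive measure. To see this, take a small $\epsilon>0$ and choose $q$ with

$$q_1-q_3=g_1-g_3-\epsilon,\qquad q_r-q_3=g_1-g_3+\epsilon\quad(r\ne1,3).$$

Since $0\le g_1-g_3<1$, such a point exists in the open cube. A neighborhood of it lies in $Q'\setminus Q$. Hence $Q\setminus Q'$ has positive measure as well.

Now take $x=(x^g+x^{g'})/2$. Each term $|x_p(q)-x_p(q')|$ is at most the average of its values under the two rules. For $p=3$, $q\in Q\setminus Q'$, and $q'\in Q'\setminus Q$, it equals 0, while both of those values equal 1. Therefore $\bar R(x)<\Phi^*$. □

**THEOREM 5.4.** *In the model of Section 2, let $\Lambda>1$. Then w.h.p. $\mathrm{LD}=\mathrm{OPT}$, and it is optimal to place all tasks on one processor.*

PROOF. Let $\bar q_p=\frac1n\sum_tq_{tp}$. The empirical quantiles of $(q_{tp})_t$ converge uniformly, in probability, to those of the uniform law. Thus w.h.p., for all $p$ and all $A$ with $|A|\le n/2$,

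$$\Big|\sum_{t\in A}(q_{tp}-\bar q_p)\Big|\le|A|\Big(\frac{1-|A|/n}2+o(1)\Big)\le\frac12c(\partial A).$$

The last inequality uses (2.2) and $\Lambda>1$. The two outer expressions are unchanged by complementing $A$, so the inequality between them holds for all $A$.

Apply it to the sets $\{t:x_{tp}>z\}$, integrate over $z$, and use (5.3). We obtain

$$R(x)\ge\sum_p\bar q_p\sum_tx_{tp}\ge n\min_p\bar q_p.$$

The right side is the cost of placing all tasks on the best single processor. □

## 6. The Branch-and-Bound Algorithm

We consider the best-first algorithm of [3] with two specifications. First, the relaxation is solved exactly at each node. Second, among the split tasks with the largest support, we branch on one that lies on a cycle of split tasks whenever possible. There is one child for each processor in the support, in which the task is fixed to that processor. In one further child, the whole support is forbidden.

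For the lower bound, we allow any *task-branching search*. Such a search divides the allowed processors of one task into at least two nonempty sets at each branching. It closes a node only when the Lagrangean bound of that node is at least the cost of a known assignment.

**THEOREM 6.1.** *In the model of Section 2, the following statements hold w.h.p.*

(i) *If $\Lambda<1/2$, the algorithm above evaluates at most $3\cdot2^X-2$ nodes, where $X$ is the asymptotically Poisson variable of Theorem 5.2.*

(ii) *If $1/2<\Lambda<1$, every task-branching search has at least $2^{\gamma n/3}$ leaves, where $\gamma$ is the constant of Theorem 5.3.*

(iii) *If $\Lambda>1$, the algorithm stops at the root.*

PROOF. (i) It suffices to argue under (P), since $K$ is arbitrary. As long as only tasks of $S$ are restricted, the relaxation is given by (4.2), and it separates over the $X$ cycles.

Fixing one task of a cycle leaves a problem on a path. That cycle and its attached trees then become integral, while the other cycles are unchanged. So the algorithm continues to branch on $S$, and after $X$ such fixings the solution is integral.

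Consider a child that forbids the two processors supporting $t$. Take its optimum in (4.2) and move $t$ entirely to the smallest entry of $q_t+f_t$. By (P), this saves more than $(K+2)\hat c$ in the linear term. It adds at most $2\hat c$ on the two cycle edges. The bound of this child therefore exceeds $\mathrm{LD}+K\hat c\ge\mathrm{OPT}$, and best-first search never expands it.

At most $2^X-1$ nodes are expanded, and each has three children.

(ii) At a node of depth $h$, at most $h$ tasks are restricted. Starting from $x^*$, move each of them to an allowed processor. On $\mathcal E$, each move costs at most $1+\Lambda+\tau\le3$. The bound at the node is thus at most $\mathrm{LD}+3h$.

By Theorem 5.3, no node of depth less than $\gamma n/3$ can be closed. Each such node has at least two children.

(iii) This follows from Theorem 5.4 and the uniqueness of $x^*$. □

Table I gives values of the limit in Theorem 5.2. It stays near 1 over much of the first regime and vanishes like $\sqrt{1-2\Lambda}$ at the threshold.

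**TABLE I. Limiting probability of a zero duality gap**

| | $\Lambda=0.25$ | $\Lambda=0.40$ | $\Lambda=0.45$ | $\Lambda=0.49$ |
|---|---|---|---|---|
| $m=3$ | 0.990 | 0.894 | 0.754 | 0.403 |
| $m=10$ | 0.987 | 0.872 | 0.718 | 0.371 |

## 7. Concluding Remarks

In the notation of [3], our parameter is approximately $|U|(B_{\rm com}+1)/(nB_{\rm proc})$. For the four families tested there, it equals $0.50$, $0.54$, $0.51$, and $0.90$. The first three lie near the lower threshold. The fourth lies inside the exponential regime, and it is the family that had a visible mean error and contained the one unsolved instance. This comparison is only suggestive, since those instances have at most 101 tasks and average degrees between 4 and 9.

Our results do not cover bounded average degree, a growing number of processors, or the values $\Lambda=1/2$ and $\Lambda=1$. Theorem 6.1(i) uses the exact dual, and we have not shown that the ascent heuristic of [3] attains it. In the worst case, the relaxation is as hard as general linear programming [13]. Theorem 6.1(ii) limits searches based on this bound. It leaves open whether another method, for instance one with additional cycle inequalities [12], is efficient for $1/2<\Lambda<1$.

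## References

1. ARORA, S., DASKALAKIS, C., AND STEURER, D. Message passing algorithms and improved LP decoding. In *Proceedings of the 41st ACM Symposium on Theory of Computing*, 2009.
2. ASPVALL, B., PLASS, M. F., AND TARJAN, R. E. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Proc. Lett. 8* (1979), 121–123.
3. BILLIONNET, A., COSTA, M. C., AND SUTTER, A. An efficient algorithm for a task allocation problem. *J. ACM 39* (1992), 502–518.
4. DEY, S. S., DUBEY, Y., AND MOLINARO, M. Branch-and-bound solves random binary IPs in polytime. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2021.
5. ERDŐS, P., AND RÉNYI, A. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci. 5* (1960), 17–61.
6. GAMARNIK, D., GOLDBERG, D. A., AND WEBER, T. Correlation decay in random decision networks. *Math. Oper. Res. 39* (2014), 229–261.
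7. GOLDMAN, A. J., AND TUCKER, A. W. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
8. HAMMER, P. L., HANSEN, P., AND SIMEONE, B. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Prog. 28* (1984), 121–155.
9. KLEINBERG, J., AND TARDOS, É. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM 49* (2002), 616–639.
10. LANG, H., REDDY, A., SONTAG, D., AND VIJAYARAGHAVAN, A. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. arXiv:2103.00034, 2021.
11. LANG, H., SONTAG, D., AND VIJAYARAGHAVAN, A. Optimality of approximate inference algorithms on stable instances. arXiv:1711.02195, 2017.
12. PADBERG, M. The Boolean quadric polytope: Some characteristics, facets and relatives. *Math. Prog. 45* (1989), 139–172.
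13. PRŮŠA, D., AND WERNER, T. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Trans. Pattern Anal. Mach. Intell. 39* (2017), 1469–1475.
14. STONE, H. S. Multiprocessor scheduling with the aid of network flow algorithms. *IEEE Trans. Softw. Eng. SE-3* (1977), 85–93.
15. TAKABE, S., AND HUKUSHIMA, K. Statistical-mechanical analysis of linear programming relaxation for combinatorial optimization problems. arXiv:1601.04273, 2016.
16. VONTOBEL, P. O., AND KOETTER, R. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. Preprint, 2005.
17. WEITZ, D. Counting independent sets up to the tree threshold. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, 2006.
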